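# Asymptotically Tight Approximability of the Multiple Knapsack Problem with Assignment Restrictions and Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multiple Knapsack Problem with Assignment Restrictions and Capacity Constraints, MK-AR-CC($k$), each item may use only specified knapsacks and occupies at most a $1/k$ fraction of any of them. Miyazaki, Morimoto and Okabe gave a $(1+\frac{2}{k+1}+\epsilon)$-approximation algorithm and showed that the natural LP has integrality gap at least $1+\frac1k$. We prove that this gap is exactly $1+\frac1k$ for every positive integer $k$. We then go below it: for every fixed $k$, a deterministic polynomial-time algorithm achieves the ratio $1+\frac1k-\frac{1}{6(k+1)^6}$. This improves on the earlier ratios for all $k\ge2$, and holds even if sizes and profits depend on the knapsack. Finally, for every sufficiently large fixed $k$, we show that the ratio $1+\frac1k\bigl(1-O(\frac{\log\log k}{\log k})\bigr)$ is NP-hard to achieve. Thus, unless P=NP, the best possible ratio is $1+\frac{1-o(1)}{k}$ as $k\to\infty$.

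**Keywords:** Multiple Knapsack Problem, Assignment Restrictions, Approximation Algorithms, Approximation Hardness

## 1 Introduction

Suppose that electrical devices are to be connected to power sources of limited capacity. Each device consumes some power, yields a profit when it runs, and accepts only sources of suitable quality. Finding the most profitable connection is the *Multiple Knapsack Problem with Assignment Restrictions (MK-AR)*. Since a source is typically far larger than a device, Miyazaki, Morimoto and Okabe [14] introduced the *MK-AR-CC($k$)*, in which no item takes more than a $1/k$ fraction of a knapsack available to it. Their main theorem is a $(1+\frac2{k+1}+\epsilon)$-approximation. They also proved a lower bound of $1+\frac1k$ on the integrality gap of their formulation, and left open the distance between the two bounds.

**Our Results.** Our algorithms are deterministic. They apply more generally to the Generalized Assignment Problem (GAP), where sizes and profits depend on the knapsack, under the same capacity constraints.

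First, we round the natural LP with ratio $1+\frac1k$ (Theorem 1). This determines its integrality gap for every $k$.

Second, we show that the integrality gap is not the limit of approximation for any fixed $k$. A local search built on our rounding achieves the ratio $1+\frac1k-\frac1{6(k+1)^6}$ (Theorem 2). On $n$ items it takes time $n^{O(k^2)}$ times a polynomial in the input size.

Third, we show that any further improvement is of lower order unless P=NP. There is an absolute constant $c$ such that the ratio $1+\frac1k(1-c\frac{\ln\ln k}{\ln k})$ is NP-hard to achieve for every sufficiently large fixed $k$ (Theorem 3). This holds already for the MK-AR-CC($k$) with equal capacities, two sizes and two profits.

**Related Work.** The rounding of Shmoys and Tardos [18] yields a 2-approximation for the GAP, as observed by Chekuri and Khanna [4]. The ratio $\frac e{e-1}\approx1.582$ was obtained by Nutov et al. [15] for fixed profits and by Fleischer et al. [7] in general. Feige and Vondrák [6] lowered it by a very small constant.

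The rounding of [18] overfills each knapsack by at most one item. For $k\ge2$, applying it to an LP solution scaled by $1-\frac1k$ therefore gives the ratio $1+\frac1{k-1}$. The table compares our ratio with the best that we know to follow from earlier work. For $k=1$, the algorithms of [6, 7, 15] remain better than ours.

| $k$ | Ratio in [14] | Best earlier ratio | This paper |
|---|---|---|---|
| $2$ | $5/3+\epsilon$ | $\approx1.582$ | $<3/2$ |
| $3$ | $3/2+\epsilon$ | $3/2$ | $<4/3$ |
| $\ge4$ | $1+\frac2{k+1}+\epsilon$ | $1+\frac1{k-1}$ | $<1+\frac1k$ |

Our rounding uses iterative relaxation and token counting [13]. Replacing a nearly settled knapsack by modified profits resembles the algorithm of Chakrabarty and Goel [3] for budgeted allocation. Bounding the loss by cutting packed items into groups is an idea from [14]. Our local search is non-oblivious in the sense of [12], and guesses the most profitable items of a knapsack as in Sahni's scheme [17].

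Without capacity constraints, the GAP is NP-hard to approximate within $\frac{11}{10}-\epsilon$ [3]. Viswanathan [19] raised this to $\frac{145}{129}-\epsilon$ under the Unique Games Conjecture. As in that work, our knapsacks are points of long codes and our small items are tests. Our test builds on the four-query tests of Håstad [9] and Holmerin [10], and needs no conjecture. Guruswami and Lee [8] proved hypergraph hardness results of the kind we use (see also [11]). We need an explicit exponent, so we give a direct proof.

## 2 Rounding the Natural LP

### 2.1 Problem Formulation

An instance of the *GAP-CC($k$)*, for a positive integer $k$, is a bipartite graph $(I,J,E)$ with $n$ items $I$ and $m$ knapsacks $J$. Each edge $(a,b)$ has a profit $p_{ab}\ge0$ and a size $\ell_{ab}>0$. Knapsack $b$ has a capacity $c(b)$ with $c(b)\ge k\ell_{ab}$ for all its edges. All numbers are rational. By scaling each knapsack separately, we assume that

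$$c(b)=k\quad\text{and}\quad \ell_{ab}\le1 .$$

For a set $S$ of neighbors of $b$, write $p_b(S)=\sum_{a\in S}p_{ab}$, and similarly for other quantities. The set $S$ *fits* in $b$ if $\ell_b(S)\le k$. A feasible assignment gives the knapsacks disjoint sets that fit, and $OPT$ is the maximum total profit of one. The MK-AR-CC($k$) is the case in which, before scaling, sizes and profits depend only on the item. We put

$$\sigma=\frac1{k+1},\qquad \alpha=1-\sigma=k\sigma,\qquad u^+=\max\{u,0\}.$$

For $0\le\eta<1$, let $LP(\eta)$ be the program

$$\max\sum_{(a,b)\in E}p_{ab}y_{ab}\quad\text{s.t.}\quad\sum_b y_{ab}\le1\ \ (a\in I),\quad\sum_a\ell_{ab}y_{ab}\le k-\eta\ \ (b\in J),\quad y\ge0 .$$

Up to a scaling of the variables, $LP(0)$ is the relaxation used in [14].

### 2.2 Algorithm Close-and-Match

We describe the rounding in a form that also serves Section 3. An *auxiliary LP* has an edge set $E'\subseteq E$, a weight $w_{ab}$ and a length $s_{ab}\ge0$ for each edge, and a bound $\kappa_b\ge0$ and a charge $d_b$ for each knapsack. It is the program

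$$\max\sum_{(a,b)\in E'}w_{ab}y_{ab}-\sum_b d_b\quad\text{s.t.}\quad\sum_b y_{ab}\le1\ \ (a\in I),\quad\sum_a s_{ab}y_{ab}\le\kappa_b\ \ (b\in J),\quad y\ge0 .$$

A *pattern* for $b$ is a set $F$ of neighbors of $b$ in $E'$, together with a vector $x\ge0$ on its other neighbors in $E'$, such that

$$\sum_a x_a\le1\quad\text{and}\quad s_b(F)+\sum_a s_{ab}x_a\le\kappa_b .$$

We call $b$ *safe* if the following holds for every pattern. The set $F$ fits in $b$, and we can compute in polynomial time, for each $a$ with $x_a>0$, a set $X_{ab}\subseteq F\cup\{a\}$ that fits in $b$, so that

$$p_b(F)+\sum_a x_a\bigl(p_b(X_{ab})-p_b(F)\bigr)\ \ge\ w_b(F)+\sum_a x_aw_{ab}-d_b. \tag{1}$$

Algorithm 1 turns the knapsacks, one at a time, into vertices of a matching problem. An edge is *fractional* if $0<y_{ab}<1$.

---

**Algorithm 1** Close-and-Match, for an auxiliary LP whose knapsacks are all safe

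---

**Step 1.** Declare every knapsack *open*.

**Step 2.** Compute an optimal extreme point $y$ of the current LP. If no knapsack is open, go to Step 5.

**Step 3.** Choose an open knapsack $b$ whose fractional edges have total $y$-value at most 1. Let $F_b=\{a:y_{ab}=1\}$, and let $x$ consist of the values of the fractional edges of $b$. Compute the sets $X_{ab}$ for the pattern $(F_b,x)$.

**Step 4.** *Close* $b$ as follows. Delete the items of $F_b$ with all their edges, and delete the edges of $b$ of value 0. Replace the constraint of $b$ by $\sum_a y_{ab}\le1$, its weights by $p_b(X_{ab})-p_b(F_b)$, and its charge by $-p_b(F_b)$. Go to Step 2.

**Step 5.** Now $y$ is a matching. Give each knapsack $b$ the set $X_{ab}$ if it is matched to $a$, and $F_b$ if it is unmatched.

---

### 2.3 Analysis of the Approximation Ratio of Close-and-Match

**Lemma 1.** *If all knapsacks are safe, Close-and-Match finds in polynomial time a feasible assignment whose profit is at least the optimal value of the auxiliary LP.*

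*Proof.* We first show that Step 3 is possible. Let $E_f$ be the set of fractional edges. Call a vertex *tight* if it meets $E_f$ and its constraint holds with equality. There are at least $|E_f|$ tight vertices. Otherwise some nonzero vector supported on $E_f$ would preserve all their equalities, and $y$ would not be extreme.

Let each $(a,b)\in E_f$ give $1-y_{ab}$ tokens to $a$ and $y_{ab}$ tokens to $b$, so that $|E_f|$ tokens are given in total. At a tight item or a tight closed knapsack, the fractional values sum to 1. Hence a tight closed knapsack receives one token. A tight item has at least two fractional edges, so it receives at least one. Some knapsack is open, so if every open knapsack received more than one token, $|E_f|$ would exceed the number of tight vertices. Thus the required $b$ exists. An open knapsack keeps its original data apart from losing edges, so $(F_b,x)$ is a pattern.

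After Step 4, the restriction of $y$ to the remaining edges is feasible, and all deleted edges of other knapsacks had value 0. By (1), the optimal value does not decrease.

After $m$ closings the feasible region is a bipartite matching polytope, so its extreme points are integral. The sets $F_b$ are disjoint and contain no remaining item. The output is therefore feasible, and its profit equals the value of the last LP. $\square$

It remains to prove safety. In the next two lemmas we fix a knapsack and omit its index.

**Lemma 2.** *Let $g=k-\ell(F)$, and let $a\notin F$ satisfy $\ell_a>g>0$. Then we can find in polynomial time a set $R_a\subseteq F$ such that $(F\setminus R_a)\cup\{a\}$ fits and $p(R_a)\le\frac{\ell_a}{kg}\,p(F)$.*

*Proof.* Let $o=\ell_a-g\in(0,1)$ be the overflow. Then $\ell(F)=k-\ell_a+o\ge k-1+o$. As long as possible, remove from $F$ an inclusion-minimal group of total size at least $o$. Each group is a single item or has size less than $2o$. Let $R_a$ be the least profitable group.

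**Case 1. $o\le\frac12$.** Each group has size at most 1, so after at most $k-1$ removals a size of at least $o$ remains. We obtain at least $k$ groups. Hence $p(R_a)\le p(F)/k$, which suffices because $\ell_a>g$.

**Case 2. $o>\frac12$.** Each group has size less than 2, so we similarly obtain at least $\lfloor\frac{k-1}2\rfloor+1\ge\frac k2$ groups. Hence $p(R_a)\le2p(F)/k$, which suffices because $g<\ell_a-\frac12\le\ell_a/2$. $\square$

**Lemma 3.** *A knapsack with lengths $s_a=\ell_a$ and bound $\kappa=k-\eta$ is safe in each of the following situations.*

*(i) $0\le\eta<1$, $\ w_a=\frac{k}{k+1-\eta}\,p_a$, and $d=0$.*

*(ii) $\eta=\alpha\sigma$, $\ w_a=p_a-\sigma(p_a-z\ell_a)^+$, and $d=(\alpha-\eta)z$, for some $z\ge0$.*

*Proof.* Let $(F,x)$ be a pattern and let $g=k-\ell(F)$. Then $F$ fits, and $\sum_a\ell_ax_a\le g-\eta$. Let $N=\{a:x_a>0,\ \ell_a>g\}$. For $a\notin N$ with $x_a>0$, put $X_a=F\cup\{a\}$. If $N=\emptyset$, then (1) follows from $w\le p$ and $d\ge0$.

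Otherwise $\eta<g<1$. Put $\rho=1-\eta/g$, so that $0<\rho\le1-\eta$ and $\sum_a\ell_ax_a\le\rho g$. For $a\in N$, let $X_a$ be the more profitable of $F$ and $(F\setminus R_a)\cup\{a\}$. The left side of (1) is then $p(F)+\sum_a x_ap_a-L$, where

$$L=\sum_{a\in N}x_a\min\{p_a,\,p(R_a)\}.$$

By Lemma 2, every $\theta\in[0,1]$ satisfies

$$L\le\theta\sum_a x_ap_a+\frac{(1-\theta)\rho}{k}\,p(F). \tag{2}$$

For (i), take $\theta=\frac{1-\eta}{k+1-\eta}$. Since $\rho\le1-\eta$, both coefficients in (2) are at most $\theta$. As $w=(1-\theta)p$, this gives (1).

For (ii), let $h_a=(p_a-z\ell_a)^+$ and take $\theta=(1-\alpha/\rho)^+$. Both coefficients in (2) are at most $\sigma$. Substituting $p_a\le h_a+z\ell_a$ gives

$$L\le\sigma\Bigl(h(F)+\sum_a x_ah_a\Bigr)+\beta z,\qquad\text{where }\ \beta=\theta\rho g+\frac{(1-\theta)\rho(k-g)}{k}.$$

So (1) follows once we show that $\beta\le\alpha-\eta$. Recall that $\eta=(1-\rho)g$.

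**Case 1. $\rho\ge\alpha$.** Here $\beta=(\rho-\alpha)g+\sigma(k-g)=\alpha-(1-\rho)g=\alpha-\eta$.

**Case 2. $\rho<\alpha$.** Here $\beta=\rho-\rho g/k$ and $g=\eta/(1-\rho)<\eta/\sigma=\alpha$. Hence

$$\alpha-\eta-\beta=(\alpha-\rho)-g\Bigl(1-\frac\rho\alpha\Bigr)=(\alpha-\rho)\Bigl(1-\frac g\alpha\Bigr)\ge0.\qquad\square$$

**Theorem 1.** *For every positive integer $k$, Close-and-Match gives a polynomial-time $(1+\frac1k)$-approximation for the GAP-CC($k$). Its profit is at least $\frac k{k+1}$ times the optimal value of $LP(0)$.*

*Proof.* Apply Lemma 1 with $E'=E$ and the data of Lemma 3(i) for $\eta=0$. $\square$

### 2.4 Integrality Gap of the Natural LP

**Corollary 1.** *For every positive integer $k$, the integrality gap of $LP(0)$ is exactly $1+\frac1k$, both for the MK-AR-CC($k$) and for the GAP-CC($k$).*

*Proof.* Theorem 1 gives the upper bound. The lower bound is the example of [14], which before scaling has one knapsack of capacity $k+1-\epsilon$ and $k+1$ items of unit size and profit. Its LP value is $k+1-\epsilon$ and its optimum is $k$. $\square$

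## 3 Approximation below the Integrality Gap

### 3.1 Algorithm Commit-and-Round

If room is reserved in a knapsack for its most profitable items, rounding loses almost nothing there. However, other knapsacks must then replace the items they give up, which starts a chain of further replacements. We slightly reduce the capacities so that these chains die out geometrically. Lemma 3(ii) lets us do so without losing the ratio $1+\frac1k$.

Throughout this section, let

$$\eta=\alpha\sigma=k\sigma^2,\qquad T=(k+1)^2,\qquad\delta=\frac1{2T},\qquad t=16T .$$

Let $(\lambda,z)$ be an optimal dual solution of $LP(\eta)$. Thus $\lambda,z\ge0$ and

$$\lambda_a+z_b\ell_{ab}\ge p_{ab}\quad\text{for all }(a,b)\in E. \tag{3}$$

Put $\Lambda=\sum_a\lambda_a$, $Z=\sum_b z_b$ and $D=\Lambda+kZ$. The optimal value of $LP(\eta)$ is $D-\eta Z$, and (3) implies $D\ge OPT$. We assume $D>0$, since otherwise the empty assignment is optimal.

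A *state* declares each knapsack $b$ either *plain*, or *committed* to a set $C_b$ of at most $t$ neighbors that fits in $b$. The sets $C_b$ need not be disjoint. A state defines an auxiliary LP as follows.

- A plain knapsack keeps all its edges and has the data of Lemma 3(ii) with $z=z_b$.
- A committed knapsack keeps its edges to $C_b$, with length 0. It also keeps every other edge with $p_{ab}\le p_b(C_b)/t$, with length $\ell_{ab}$. Its bound is $k-\ell_b(C_b)$, its weights are $(1-\delta)p_{ab}$, and its charge is $p_b(C_b)/t$.

The *potential* $\Phi$ of the state is the optimal value of this LP.

---

**Algorithm 2** Commit-and-Round, for the GAP-CC($k$)

---

**Step 1.** Compute $(\lambda,z)$, and start with all knapsacks plain.

**Step 2.** While the potential can be increased by more than $\frac{\alpha D}{16Tm}$ by committing one plain knapsack or changing one set $C_b$, make such a change.

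**Step 3.** In the LP of the final state, raise the weights of the committed knapsacks to $p_{ab}$, and run Close-and-Match.

**Step 4.** Run Close-and-Match with $E'=E$ and the data of Lemma 3(i) for $\eta=\alpha\sigma$.

**Step 5.** Output the better of the two assignments.

---

### 3.2 Analysis of the Approximation Ratio of Commit-and-Round

For a given state, fix an optimal solution $y$ of its LP and let

$$K=\sum_{b\text{ committed}}\ \sum_a p_{ab}y_{ab}.$$

**Lemma 4.** *Step 3, applied to any state, yields profit at least $\Phi+\delta K$. The initial state has $\Phi\ge\alpha D$.*

*Proof.* Plain knapsacks are safe by Lemma 3(ii). Let $(F,x)$ be a pattern for a committed knapsack $b$. Then $F\cup C_b$ fits in $b$. Put $X_{ab}=F\cup\{a\}$ if $a\in C_b$, and $X_{ab}=F$ otherwise. Since $\sum_{a\notin C_b}x_ap_{ab}\le p_b(C_b)/t$, inequality (1) holds for the raised weights. With these weights $y$ has value $\Phi+\delta K$, so Lemma 1 proves the first claim.

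For the second, let $y^0$ be optimal for $LP(\eta)$. By complementary slackness, $y^0_{ab}>0$ implies $p_{ab}-z_b\ell_{ab}=\lambda_a\ge0$, and hence $w_{ab}=\alpha p_{ab}+\sigma z_b\ell_{ab}$. Also, $z_b>0$ implies $\sum_a\ell_{ab}y^0_{ab}=k-\eta$. The value of $y^0$ in the initial state is therefore

$$\alpha(D-\eta Z)+\sigma(k-\eta)Z-(\alpha-\eta)Z=\alpha D.\qquad\square$$

In particular, $\alpha D\le\Phi\le OPT\le D$ throughout Step 2.

**Lemma 5.** *Let $H=\Lambda-\sigma D$. If $H\ge0$, Step 4 yields profit at least $\alpha D+\alpha H/T$.*

*Proof.* We have $kZ=D-\Lambda=\alpha D-H$. By Lemmas 1 and 3(i), the profit is at least

$$\frac{k(D-\eta Z)}{k+1-\eta}=\alpha D+\frac{\eta H}{k+1-\eta}\ge\alpha D+\eta\sigma H=\alpha D+\frac{\alpha H}T.\qquad\square$$

The main step is to compare the final state with an optimal assignment.

**Lemma 6.** *The final state satisfies*

$$\Phi+TK+\alpha\Lambda+T(D-OPT)\ \ge\ \Bigl(1-\frac5{8T}\Bigr)OPT .$$

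*Proof.* Let $(O_b)_{b\in J}$ be an optimal assignment, and put $r_b=\lambda(O_b)+kz_b-p_b(O_b)$. By (3), $r_b\ge0$, and by the definition of $D$, $\sum_b r_b\le D-OPT$. For a plain knapsack $b$, (3) also gives

$$p_{ab}-\sigma\lambda_a\ \le\ w_{ab}\ \le\ \alpha\lambda_a+z_b\ell_{ab}, \tag{4}$$

where the upper bound uses $w_{ab}=\min\{p_{ab},z_b\ell_{ab}\}+\alpha(p_{ab}-z_b\ell_{ab})^+$. Let $V_b=\sum_a w_{ab}y_{ab}-d_b$ be the contribution of $b$, so that $\Phi=\sum_b V_b$.

*A random walk.* Consider the following walk on $J$. From a plain knapsack $b$ it moves to $b'$ with probability $\frac1k\sum_{a\in O_{b'}}\ell_{ab}y_{ab}$, and it stops with the remaining probability. At a committed knapsack it always stops. Each step is taken with probability at most $(k-\eta)/k=1-1/T$.

Let $\tau^j_b$ be the probability that the walk started at $b$ visits $j$. Thus $\tau^j_j=1$, and $\tau^j_b=0$ for committed $b\ne j$. For an item $a$, put $\tau^j(a)=\tau^j_b$ if $a\in O_b$, and $\tau^j(a)=0$ if $a$ lies in no $O_b$. The walk visits at most $\sum_{i\ge0}(1-1/T)^i=T$ knapsacks in expectation, so

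$$\sum_j\tau^j_b\le T\quad\text{and}\quad\sum_j\tau^j(a)\le T. \tag{5}$$

Conditioning on the first step gives

$$k\tau^j_b=\sum_a\ell_{ab}y_{ab}\tau^j(a)\quad\text{for plain }b\ne j. \tag{6}$$

*A move for each knapsack.* Fix $j\in J$, plain or committed. Commit $j$ to the $t$ most profitable items of $O_j$, or to all of $O_j$ if it has fewer. Let $\Phi_j$ be the resulting potential. Define

$$y'_{aj}=\mathbf 1[a\in O_j],\qquad y'_{ab}=(1-\tau^j(a))\,y_{ab}+\tau^j_b\,\mathbf 1[a\in O_b]\quad(b\ne j).$$

This vector is feasible for the new state, for the following reasons.

- Each item $a$ has total value at most $(1-\tau^j(a))+\tau^j(a)=1$.
- Knapsack $j$ keeps its edges to all of $O_j$, and their total length is $\ell_j(O_j)-\ell_j(C_j)\le k-\ell_j(C_j)$.
- At a committed knapsack $b\ne j$, no variable increases.
- At a plain knapsack $b\ne j$, the load changes by $\tau^j_b(\ell_b(O_b)-k)\le0$, by (6).

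*The value of the move.* The contribution of $j$ changes from $V_j$ to at least $(1-\delta-\frac1t)p_j(O_j)$. By the upper bound in (4) and by (6), the contribution of a plain $b\ne j$ changes by

$$\tau^j_bw_b(O_b)-\sum_a w_{ab}y_{ab}\tau^j(a)\ \ge\ \tau^j_b\bigl(w_b(O_b)-kz_b\bigr)-\alpha\sum_a\lambda_ay_{ab}\tau^j(a).$$

Summed over all plain $b\ne j$, the last subtracted terms total at most

$$\alpha\sum_a\lambda_a\tau^j(a)=\alpha\lambda(O_j)+\alpha\sum_{b\ne j\text{ plain}}\tau^j_b\lambda(O_b).$$

The lower bound in (4) gives $w_b(O_b)-kz_b-\alpha\lambda(O_b)\ge-r_b$ for plain $b$. Including the losses of the committed knapsacks, we obtain

$$\Phi_j-\Phi\ \ge\ \Bigl(1-\delta-\frac1t\Bigr)p_j(O_j)-V_j-\alpha\lambda(O_j)-\sum_b\tau^j_br_b-\sum_{b\text{ committed}}\sum_a p_{ab}y_{ab}\tau^j(a).$$

Summing over $j$ and using (5),

$$\sum_j(\Phi_j-\Phi)\ \ge\ \Bigl(1-\delta-\frac1t\Bigr)OPT-\Phi-\alpha\Lambda-T(D-OPT)-TK .$$

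Step 2 has ended, so the left side is at most $\frac{\alpha D}{16T}\le\frac{OPT}{16T}$. Since $\delta+\frac1t+\frac1{16T}=\frac5{8T}$, the lemma follows. $\square$

**Theorem 2.** *For every fixed positive integer $k$, Commit-and-Round is a polynomial-time $\bigl(1+\frac1k-\frac1{6(k+1)^6}\bigr)$-approximation algorithm for the GAP-CC($k$), and hence for the MK-AR-CC($k$).*

*Proof.* The potential stays in $[\alpha D,D]$, so Step 2 makes $O(km)$ changes. Each is found by solving at most $m(n+1)^t$ linear programs of polynomial size, where $t=O(k^2)$.

Write the output profit as $\alpha\,OPT+\Gamma$, and let $G=D-OPT\ge0$. Since $\alpha(1+\sigma)=1-\frac1T$, we have

$$\Phi+\alpha\Lambda=(\Phi-\alpha D)+\alpha H+\Bigl(1-\frac1T\Bigr)(OPT+G).$$

Lemma 6 therefore implies

$$(\Phi-\alpha D)+TK+(T+1)G+\alpha H\ \ge\ \frac{3}{8T}\,OPT. \tag{7}$$

By Lemma 4, $\Gamma\ge(\Phi-\alpha D)+\delta K+\alpha G$, and these three terms are nonnegative. Since $2T^2\delta=T$ and $2T^2\alpha\ge T+1$, the first three terms of (7) sum to at most $2T^2\Gamma$. Moreover $\alpha H\le T\Gamma$. This follows from Lemma 5 if $H\ge0$, and from $\Gamma\ge0$ otherwise. As $T\ge4$,

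$$\frac94T^2\,\Gamma\ \ge\ (2T^2+T)\,\Gamma\ \ge\ \frac3{8T}\,OPT .$$

The profit is thus at least $(\alpha+\epsilon_k)OPT$, where $\epsilon_k=\frac1{6T^3}=\frac1{6(k+1)^6}$. Finally, $\frac1{\alpha+\epsilon_k}\le\frac1\alpha-\epsilon_k$, because $\alpha(\alpha+\epsilon_k)\le1$. $\square$

## 4 Approximation Hardness

### 4.1 A Covering Problem on Hypergraphs

A *Label Cover* instance is a bipartite graph with sides $U$ and $Y$, regular on each side, with a map $\pi_e:[R]\to[L]$ on each edge. A labeling gives the vertices of $U$ labels in $[L]$ and those of $Y$ labels in $[R]$. It *satisfies* $e=(u,v)$ if $\pi_e$ maps the label of $v$ to that of $u$. We use the following consequence of the PCP theorem [1, 2] and parallel repetition [16]; see [5] for the regularity.

**Proposition 1.** *For every $\epsilon>0$ there are constants $L$ and $R$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most an $\epsilon$ fraction.*

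**Lemma 7.** *Fix an even integer $q\ge2$ and a rational $\xi\in(0,1)$. Given a hypergraph on a vertex set $V$, with repeated hyperedges allowed, it is NP-hard to distinguish the following cases.*

*YES: Some set of $|V|/q$ vertices meets at least a $1-\xi$ fraction of the hyperedges.*

*NO: Every $Q\subseteq V$ contains at least a $(|Q|/|V|)^{4q}-\xi$ fraction of the hyperedges.*

*Proof.* Choose a positive integer $d$ with $(1-\xi)^d\le\xi/2$, and take an instance from Proposition 1 with $\epsilon=\xi/(2d^2)$. Let $V=Y\times[q]^R$.

A fraction $1-(1-1/q)^q>\frac12$ of the strings in $[q]^q$ contain the symbol 1. Fix a set $B$ of exactly $q^q/2$ such strings. An *expansion* of $x\in\mathbb F_2^R$ is a random $q\times R$ matrix with independent columns, where column $i$ is uniform in $B$ if $x_i=1$ and uniform in $[q]^q\setminus B$ otherwise. If $x$ is uniform, the rows of its expansion are independent and uniform in $[q]^R$.

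Generate a hyperedge as follows.

1. Choose $u\in U$ uniformly, and two independent uniform edges $e=(u,v)$ and $e'=(u,v')$ at $u$.
2. Independently choose uniform $f\in\mathbb F_2^L$ and $x^1,x^3\in\mathbb F_2^R$. Choose $\nu,\nu'\in\mathbb F_2^R$ with independent entries, each equal to 1 with probability $\xi/2$. With $\mathbf 1$ the all-ones vector, put
$$x^2=x^1+f\circ\pi_e+\nu,\qquad x^4=x^3+f\circ\pi_{e'}+\nu'+\mathbf 1 .$$
3. Expand the four vectors independently. The hyperedge consists of $(v,s)$ for each row $s$ obtained from $x^1$ or $x^2$, and $(v',s)$ for each row $s$ obtained from $x^3$ or $x^4$.

Steps 2 and 3 can be carried out by a uniform choice from a set of constant size. So we can list one hyperedge per outcome in polynomial time.

*Completeness.* Suppose a labeling satisfies all edges, and let $i(v)$ be the label of $v$. The set $V_0=\{(v,s):s_{i(v)}=1\}$ has size $|V|/q$. With probability at least $1-\xi$ we have $\nu_{i(v)}=\nu'_{i(v')}=0$, and then

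$$x^1_{i(v)}+x^2_{i(v)}+x^3_{i(v')}+x^4_{i(v')}=1 .$$

One of these bits is 1. Its column lies in $B$ and so contains the symbol 1. Hence the hyperedge meets $V_0$.

*Soundness.* Suppose no labeling satisfies more than an $\epsilon$ fraction of the edges. Let $Q\subseteq V$ have density $\mu$ in $V$ and density $\mu_v$ in $\{v\}\times[q]^R$. Let $A_v(x)$ be the probability that $(v,s)\in Q$ for all rows $s$ of an expansion of $x$. The Fourier coefficients $\hat A_v(S)=\mathbb E_x[A_v(x)(-1)^{\sum_{i\in S}x_i}]$ satisfy $\hat A_v(\emptyset)=\mu_v^q$ and $\sum_S\hat A_v(S)^2\le1$.

Let $\pi^\oplus(S)$ be the set of labels with an odd number of $\pi$-preimages in $S$. The fraction of hyperedges inside $Q$ is $\mathbb E[A_v(x^1)A_v(x^2)A_{v'}(x^3)A_{v'}(x^4)]$. Expanding in the Fourier basis and averaging over $x^1,x^3,\nu,\nu',f$ shows that it equals

$$\mathbb E_{u,e,e'}\sum_{S,S':\ \pi_e^\oplus(S)=\pi_{e'}^\oplus(S')}(-1)^{|S'|}(1-\xi)^{|S|+|S'|}\,\hat A_v(S)^2\,\hat A_{v'}(S')^2 .$$

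We divide the terms into three classes.

First, if $\pi_{e'}^\oplus(S')=\emptyset$, then $|S'|$ is even and the term is nonnegative. By regularity and Jensen's inequality, the term $S=S'=\emptyset$ alone contributes

$$\mathbb E_u\Bigl[\bigl(\mathbb E_{e=(u,v)}\,\mu_v^{2q}\bigr)^2\Bigr]\ge\mu^{4q}.$$

Second, the remaining terms with $|S|>d$ or $|S'|>d$ have total absolute value at most $(1-\xi)^d\le\xi/2$.

Third, let $\Theta$ be the expected sum of $\hat A_v(S)^2\hat A_{v'}(S')^2$ over all other terms. In each of them, $|S|,|S'|\le d$, and some $i\in S$ and $i'\in S'$ have $\pi_e(i)=\pi_{e'}(i')$. Label each $v\in Y$ by drawing $S$ with probability $\hat A_v(S)^2$ and then a uniform element of $S$. Use an arbitrary label if no nonempty set is drawn. Label each $u\in U$ by choosing a uniform edge $e'=(u,v')$, drawing a fresh label for $v'$ in the same way, and applying $\pi_{e'}$. The expected fraction of satisfied edges is at least $\Theta/d^2$. Hence $\Theta\le d^2\epsilon=\xi/2$.

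Altogether, $Q$ contains at least a $\mu^{4q}-\xi$ fraction of the hyperedges. $\square$

### 4.2 Approximation Hardness of the MK-AR-CC($k$)

**Theorem 3.** *There is an absolute constant $c$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate the MK-AR-CC($k$) within*

$$1+\frac1k\Bigl(1-c\,\frac{\ln\ln k}{\ln k}\Bigr).$$

*This holds even if all capacities are equal and the items have only two sizes and two profits.*

*Proof.* Let $M=\lceil\sqrt k\rceil$, and let $q$ be the largest even integer not exceeding $\frac{\ln k}{8\ln\ln k}$. For large $k$ we have $q\ge2$ and $\zeta:=M^{-1/(4q)}\le1/\ln k$.

Take a hypergraph from Lemma 7, with $N$ hyperedges. For each vertex, create a knapsack of capacity $k$ and $k$ *private* items of size 1 and profit $1/|V|$, assignable only to that knapsack. For each hyperedge, create an item of size $1/N$ and profit $M/N$, assignable to the knapsacks of its vertices. This is an instance of the MK-AR-CC($k$).

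In the YES case, pack all private items except one from each of the $|V|/q$ distinguished knapsacks. The hyperedge items have total size 1, so all those assignable to a distinguished knapsack can be packed. Thus

$$OPT\ge k+M-\frac1q-M\xi .$$

In the NO case, consider any feasible assignment. Let $Q$ be the set of knapsacks holding all their private items, and let $\mu=|Q|/|V|$. The private items yield at most $k-1+\mu$. The knapsacks of $Q$ are full, so no hyperedge inside $Q$ has its item packed. The hyperedge items therefore yield at most $M(1-\mu^{4q}+\xi)$. Now $\mu-M\mu^{4q}\le\zeta$: this is clear if $\mu\le\zeta$, and otherwise $M\mu^{4q}\ge1\ge\mu$. Thus

$$OPT\le k+M-1+\zeta+M\xi .$$

Choose $\xi=1/(kM)$. For large $k$, the ratio between the two bounds is at least

$$1+\frac{1-1/q-\zeta-2/k}{k+M}=1+\frac1k\Bigl(1-O\Bigl(\frac{\ln\ln k}{\ln k}\Bigr)\Bigr).$$

An algorithm with a smaller approximation ratio would distinguish the two cases. $\square$

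## 5 Conclusion

The natural LP for the MK-AR-CC($k$) has integrality gap exactly $1+\frac1k$, and a strictly better ratio is achievable in polynomial time for every fixed $k$. If P$\ne$NP, the infimum of the achievable ratios is $1+\frac{1-\gamma_k}{k}$, where for large $k$ the quantity $\gamma_k$ lies between $\Omega(k^{-5})$ and $O(\frac{\log\log k}{\log k})$. The same statements hold for the GAP-CC($k$). The order of $\gamma_k$ remains open, as does the best ratio for small $k$. In particular, our algorithms give no improvement for $k=1$.
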